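\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mzo}{m_{\mathrm{ZO}}}
\newcommand{\ginc}{\gamma_{\mathrm{inc}}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}

\title{Convergence of Performative Trust-Region Optimization\\ without Iteration Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction, the data depend on the decision that is deployed. Du, Xie and Dong proposed a trust-region method for this setting, PTRO. Their main theorem says that it finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations with high probability, even if the loss has only finitely many moments. Their proof invokes two results that it does not derive: a global count of iterations of different types, and the martingale Fuk--Nagaev inequality.

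We give a short, self-contained proof. A potential formed from the risk and a V-shaped function of the log-radius satisfies a one-step inequality, and summing it replaces the count. Each of the two remaining random sums is bounded by one exponential moment. We recover the full theorem, with the same iteration threshold and a failure probability that is never larger. The condition on the initial radius is no longer needed.
\end{abstract}

\section{Introduction}

A population may react to the model that is used on it. Performative prediction~\cite{perdomo} describes this reaction by a map from decisions $x$ to data distributions $D(x)$, and measures a decision by its \emph{performative risk}
\[
PR(x)=\E_{z\sim D(x)}[\ell(z;x)].
\]
Du, Xie and Dong~\cite{dxd} introduced Performative Trust-Region Optimization (PTRO) to minimize this risk when $\ell$ is known and $D(\cdot)$ can only be sampled. Their Theorem~1 bounds the tail of the time needed to reach $\|\nabla PR(x)\|\le\epsilon$.

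The obstacle in such a proof is that an iteration with accurate estimates need not reduce the risk by much. If the radius is too large, the step may be rejected. If it is too small, the step gains little. The usual remedy is to count the iterations of each type over the whole run, and to combine inequalities between the counts until many iterations are seen to be productive. This leads to the question: \emph{Is there one quantity on which every accurate iteration makes the same progress?}

There is. An accurate iteration either reduces the risk by a definite amount, up to estimation error, or moves the radius toward a threshold $\bar\alpha$. We therefore add to the risk a penalty for the logarithmic distance between the radius and $\bar\alpha$. With the right two slopes, all these kinds of progress have equal value, and the resulting potential $\Phi_k\ge0$ satisfies
\[
\Phi_{k+1}-\Phi_k\le p_u-\mathbf 1\{\text{iteration $k$ is accurate}\}+\text{centered noise}
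\]
until a stationary point is reached. The constant $p_u$ and the starting value $\Phi_0$ are exactly the two constants in the iteration threshold of~\cite{dxd}.

The contributions are as follows.
\begin{itemize}
\item We replace iteration counting by this one-step inequality (Lemma~\ref{lem:drift}). Given the two standard facts about a trust-region step, which we reprove, its proof is a table with four rows.
\item We bound the accumulated noise directly (Lemma~\ref{lem:tail}), so the proof of the theorem imports no probability inequality beyond Markov's.
\item We obtain Theorem~1 of~\cite{dxd} with the same or better constants and for every initial radius. A bound on the expected number of iterations follows from the same inequality.
\end{itemize}

\section{Related work}

Counting arguments for methods with random models were developed by Cartis and Scheinberg~\cite{cs} and by Gratton et al.~\cite{grvz}. Tail bounds under noisy function values were obtained for step search by Jin, Scheinberg and Xie~\cite{jsx} and for trust regions by Cao, Berahas and Scheinberg~\cite{cbs}. In~\cite{jsx}, which treats reciprocal expansion and contraction factors, the count takes four statements (3.2--3.5 in the arXiv version): two for large steps, one for small steps, and one to combine them. The closest analysis to~\cite{dxd} is that of Scheinberg and Xie~\cite{sx}, which uses the same classification with general factors and finite moments. The single-iteration estimates in our Lemmas~\ref{lem:true} and~\ref{lem:step} are those of~\cite{dxd}, in condensed form. Table~\ref{tab:compare} shows what changes after them.

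Potentials involving the step size are not new. Blanchet et al.~\cite{bcms} combine the objective with the squared radius and then use a renewal--reward argument. Akimoto, Auger and Glasmachers~\cite{aag} analyze an evolution strategy with logarithmic penalties for step sizes that are too small or too large. Our potential has their shape. What we add is a choice of slopes for which the inequality holds on every sample path and reproduces the counting bound with no loss. We know of no earlier proof of these trust-region bounds along this route.

Lemma~\ref{lem:tail} is an inequality of Fuk--Nagaev type~\cite{fuk,nagaev}; see~\cite{fan,rio} for refined martingale versions. Its truncation, and its splitting of the exponential at exponent $q$, are classical devices from that literature. We keep the argument short by truncating just below the deviation level and reading the exponential parameter off the desired bound, so that nothing has to be optimized. The bound on the number of accurate iterations is Hoeffding's argument~\cite{hoeffding}.

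\begin{table}[ht]
\caption{The two proofs of the convergence theorem.}
\label{tab:compare}
\centering\small
\begin{tabular}{lll}
\toprule
& Du, Xie and Dong~\cite{dxd} & This paper\\
\midrule
Radius dynamics & global iteration count (invoked) & one-step inequality (proved)\\
Accurate iterations & stopped submartingale, Azuma--Hoeffding & one exponential moment\\
Accumulated error & martingale Fuk--Nagaev (invoked) & one truncated exponential moment\\
Initial radius & $\alpha_0>\bar\alpha$ & any $\alpha_0>0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}

\paragraph{Objective.}
The setting is that of~\cite{dxd}. Decisions lie in $\mathcal X\subset\mathbb R^d$. The decoupled risk is $R(x_1,x_2)=\E_{z\sim D(x_2)}[\ell(z;x_1)]$, so $PR(x)=R(x,x)$.

\begin{assumption}[Regularity]\label{as:smooth}
We have $PR_*:=\inf_{\mathcal X}PR>-\infty$. The gradient of $PR$ is $L$-Lipschitz, and the gradient of $\ell(z;\cdot)$ is $L_\ell$-Lipschitz for every $z$. Every queried point lies in $\mathcal X$.
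\end{assumption}

We adopt the calculus conventions used in~\cite{dxd}. Smoothness bounds apply along the segment from an iterate to a queried point, which is automatic for convex $\mathcal X$. Also, $\nabla_{x_1}R(x_1,x_2)=\E_{z\sim D(x_2)}[\nabla\ell(z;x_1)]$ and $\nabla PR(x)=\nabla_{x_1}R(x,x)+\nabla_{x_2}R(x,x)$.

\paragraph{Deployment and sampling.}
Deploying $x$ yields independent samples from $D(x)$. Their variability is limited only through moments.

\begin{assumption}[Moments]\label{as:moment}
There are $q\ge2$, $L_q>0$ and $\nu\ge0$ such that, for all $x_1,x_2\in\mathcal X$ and $z\sim D(x_2)$,
\[
\E|\ell(z;x_1)|^q\le L_q,\qquad
\E\|\nabla\ell(z;x_1)-\nabla_{x_1}R(x_1,x_2)\|^2\le\nu^2 .
\]
\end{assumption}

\section{Performative Trust-Region Optimization}

We recall the algorithm of~\cite{dxd}. It starts from a fixed decision $X_0$ and radius $\alpha_0>0$. Its parameters are $\eta_1,\eta_2,\gdec\in(0,1)$, $\ginc>1$, $\kappa_{\mathrm{fcd}}\in(0,1]$, positive numbers $\kappa_H,\sigma,\epsilon_f$, and a batch size $\mzo$. Write
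\[
M=L_\ell+\kappa_H,\qquad c=\kappa_{\mathrm{fcd}}/2,\qquad u=-\ln\ginc/\ln\gdec .
\]
As in~\cite{dxd}, $u$ is taken to be a positive integer.

\subsection{Local approximation}

At iteration $k$, a fresh batch of size $\mzo$ is drawn at each deployed point. Let $f(x_1,x_2)$ be the average of $\ell(z;x_1)$ over the batch from $D(x_2)$. At the iterate $X_k$, PTRO forms
\[
[g_{2,k}]_i=\frac{f(X_k,X_k+\sigma e_i)-f(X_k,X_k)}{\sigma},\qquad
m_k(w)=f(X_k+w,X_k)+g_{2,k}^\top w+\tfrac12w^\top H_kw,
\]
where $\|H_k\|\le\kappa_H$. The gradient of $m_k$ is thus $M$-Lipschitz. With $v_k=\nabla m_k(0)$, the method picks a step $s_k$ such that $\|s_k\|\le\alpha_k$ and
\begin{equation}\label{eq:cauchy}
\Delta m_k:=m_k(0)-m_k(s_k)\ge c\|v_k\|\min\{\|v_k\|/M,\ \alpha_k\}.
\end{equation}

\subsection{Trust-Region Updates}

Put $X_k^+=X_k+s_k$, $f_k=f(X_k,X_k)$ and $f_k^+=f(X_k^+,X_k^+)$. The step is \emph{accepted} if
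\begin{equation}\label{eq:accept}
f_k-f_k^++2\epsilon_f\ge\eta_1\Delta m_k ,
\end{equation}
which is the ratio test with its denominator cleared. In that case $X_{k+1}=X_k^+$, and otherwise $X_{k+1}=X_k$. The iteration is \emph{successful} if the step is accepted and $\|v_k\|\ge\eta_2\alpha_k$. Successful iterations set $\alpha_{k+1}=\ginc\alpha_k$, and all others set $\alpha_{k+1}=\gdec\alpha_k$.

\section{Convergence results}

We state the accuracy conditions, then the one-step inequality and the theorem, and finally the sampling cost. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Estimator Accuracy}

Let $\E_k$ and $\Prob_k$ denote conditioning on the history $\mathcal F_{k-1}$ before iteration $k$. The total error in the two risk estimates, and its centered version, are
\[
W_k=|f_k-PR(X_k)|+|f_k^+-PR(X_k^+)|,\qquad Y_k=W_k-\E_kW_k .
\]
The accuracy conditions of~\cite{dxd} are that, almost surely for every $k$,
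\begin{equation}\label{eq:oracle}
\E_kW_k\le2\epsilon_f,\qquad
\E_k|Y_k|^q\le2^q\zeta_q,\qquad
\Prob_k\bigl(\|g_{2,k}-\nabla_{x_2}R(X_k,X_k)\|>\epsilon_{g,2}\bigr)\le\delta_1 .
\end{equation}
We also write $\zeta=L_q^{2/q}/\mzo$. This number is called $\zeta_2$ in~\cite{dxd}.

\subsection{High-Probability Convergence}

\paragraph{True iteration.}
Fix a tolerance $\epsilon_{g,1}>0$ for the direct gradient.

\begin{definition}\label{def:true}
Iteration $k$ is \emph{true} if
\[
\|\nabla_{x_1}f(X_k,X_k)-\nabla_{x_1}R(X_k,X_k)\|\le\epsilon_{g,1},\quad
\|g_{2,k}-\nabla_{x_2}R(X_k,X_k)\|\le\epsilon_{g,2},\quad
W_k\le2\epsilon_f .
\]
The indicator of this event is $I_k$.
\end{definition}

\begin{lemma}[Probability of a true iteration]\label{lem:true}
Under Assumption~\ref{as:moment} and~\eqref{eq:oracle}, we have $\E_kY_k^2\le\E_kW_k^2\le4\zeta$ and
\[
\E_kI_k\ge p:=1-\frac{\nu^2}{\mzo\epsilon_{g,1}^2}-\delta_1-\frac{2\zeta}{\epsilon_f^2}.
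\]
\end{lemma}

\paragraph{Admissible stationarity tolerance.}
Fix $0<\eta_g<\frac{c(1-\eta_1)}{1+c(1-\eta_1)}$. For $\epsilon>0$, the constants of~\cite{dxd} are
\begin{gather}
\bar\alpha=\epsilon\,\min\left\{\frac{1-\eta_g}{M},\
\frac{2[c(1-\eta_1)(1-\eta_g)-\eta_g]}{L+M},\
\frac{1-\eta_g}{\eta_2}\right\}>0,\label{eq:abar}\\
h=h(\epsilon)=c\,\eta_1\eta_2\min\Bigl\{\frac{\eta_2}{M},1\Bigr\}\Bigl(\frac{\bar\alpha}{\ginc}\Bigr)^2,
\qquad p_u=\frac1{u+1}+\frac{4u\epsilon_f}{h}.\notag
\end{gather}
The tolerance $\epsilon$ is \emph{admissible} if $\epsilon_{g,1}+\epsilon_{g,2}<\eta_g\epsilon$ and $p>p_u$. Let
\[
T_\epsilon=\inf\{k\ge0:\|\nabla PR(X_k)\|\le\epsilon\}.
\]

\paragraph{The potential.}
Define
\[
J_k=\left\lceil\frac{\ln(\alpha_k/\bar\alpha)}{\ln(1/\gdec)}\right\rceil,\qquad
\psi(j)=\frac{\max\{uj,\,-j\}}{u+1},\qquad
\Phi_k=\frac uh\bigl(PR(X_k)-PR_*\bigr)+\psi(J_k)\ge0 .
\]
The integer $J_k$ rises by $u$ after a successful iteration and falls by $1$ after any other. Moreover, $J_k\le0$ exactly when $\alpha_k\le\bar\alpha$.

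\begin{lemma}[One-step inequality]\label{lem:drift}
Let Assumption~\ref{as:smooth} and~\eqref{eq:oracle} hold, and let $\epsilon$ be admissible. Almost surely, for every $k<T_\epsilon$,
\begin{equation}\label{eq:drift}
\Phi_{k+1}-\Phi_k\le p_u-I_k+\frac uhY_k .
\end{equation}
\end{lemma}

\paragraph{Convergence guarantee.}
The right side of~\eqref{eq:drift} has conditional mean at most $p_u-p<0$, while $\Phi_k$ cannot become negative. This forces $T_\epsilon$ to be small.

\begin{theorem}[High-probability convergence]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:moment} and~\eqref{eq:oracle} hold, and let $\epsilon$ be admissible. For every $s>0$, every $\hat p\in(p_u+us/h,\ p)$ and every integer $t>\Phi_0/(\hat p-p_u-us/h)$,
\begin{equation}\label{eq:main}
\Prob\Bigl(\min_{0\le k\le t-1}\|\nabla PR(X_k)\|>\epsilon\Bigr)
\le e^{-2(p-\hat p)^2t}+\exp\Bigl(-\frac{s^2t}{32e^q\zeta}\Bigr)+\frac{4\cdot2^q\zeta_q}{s^qt^{q-1}} .
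\end{equation}
\end{theorem}

This contains Theorem~1 of~\cite{dxd}. That theorem assumes $\alpha_0>\bar\alpha$, in which case
\[
\Phi_0=\frac{u\,(PR(X_0)-PR_*)}{h}+\frac u{u+1}\left\lceil\frac{\ln(\alpha_0/\bar\alpha)}{\ln(1/\gdec)}\right\rceil
\]
is its constant $B_\epsilon$. The ranges of $\hat p$ and $t$ are therefore the same. Its bound on the failure probability is
\[
\exp\Bigl(-\frac{(p-\hat p)^2t}{2\max\{p,1-p\}^2}\Bigr)
+\exp\Bigl(-\frac{s^2t}{2(q+2)^2e^q\zeta}\Bigr)
+\frac{(1+2/q)^q\,2^q\zeta_q}{s^qt^{q-1}},
\]
which is vacuous at $s=0$. For $s>0$, each term is at least the corresponding term of~\eqref{eq:main}, since $\max\{p,1-p\}\ge\frac12$, $2(q+2)^2\ge32$ and $(1+2/q)^q\ge4$.

\begin{corollary}[Expected number of iterations]\label{cor:mean}
Under the hypotheses of Theorem~\ref{thm:main}, $\E T_\epsilon\le\Phi_0/(p-p_u)$.
\end{corollary}

\subsection{Sample complexity}

For completeness we also recover the sampling cost in~\cite[Proposition~2]{dxd}, by the same bias--variance calculation. Theorem~\ref{thm:main} does not depend on it.

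\begin{proposition}[Per-iteration sample complexity]\label{prop:sample}
Let Assumptions~\ref{as:smooth}--\ref{as:moment} hold, and let $\nabla_{x_2}R(x_1,\cdot)$ be $L_{22}$-Lipschitz for every $x_1$. For $\epsilon\in(0,1)$, there are estimator parameters using $O(d^3\epsilon^{-4})$ samples per iteration for which~\eqref{eq:oracle} holds, $\epsilon$ is admissible, and $\Prob(T_\epsilon\ge t)\le Ct^{1-q}$ for all $t\ge C\epsilon^{-2}$. The constants depend only on the moment, smoothness and trust-region parameters, $\eta_g$, $\alpha_0$ and $PR(X_0)-PR_*$.
\end{proposition}

\section{Conclusion}

Once movement of the radius toward $\bar\alpha$ is treated as progress, the convergence of PTRO reduces to a telescoping sum. The potential argument uses the algorithm only through its radius update and the two properties in Lemma~\ref{lem:step}. It therefore applies to any adaptive method that shares them.

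\appendix

\section{Proofs for Convergence}\label{app:proofs}

Sections~\ref{app:true}--\ref{app:main} form the complete proof of Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:true}}\label{app:true}

\begin{proof}
A sampled loss has second moment at most $L_q^{2/q}$. So each of $f_k$ and $f_k^+$, conditioned on everything that precedes its batch, is unbiased with variance at most $\zeta$. The tower property and $(a+b)^2\le2a^2+2b^2$ give $\E_kY_k^2\le\E_kW_k^2\le4\zeta$. In the same way, $\nabla_{x_1}f(X_k,X_k)$ has mean squared error at most $\nu^2/\mzo$. By Markov's inequality and~\eqref{eq:oracle}, the three conditions of Definition~\ref{def:true} fail with conditional probabilities at most $\nu^2/(\mzo\epsilon_{g,1}^2)$, $\delta_1$ and $\zeta/\epsilon_f^2$. These sum to at most $1-p$.
\end{proof}

\subsection{Progress Guarantees and Proof of Lemma~\ref{lem:drift}}

Let
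\[
\Gamma_k=PR(X_k)-PR(X_{k+1})+2\epsilon_f+W_k
\]
be the decrease in risk, with the slack and the error of the acceptance test added back.

\begin{lemma}[One trust-region step]\label{lem:step}
Under the hypotheses of Lemma~\ref{lem:drift}:
\begin{enumerate}
\item[(a)] $\Gamma_k\ge0$ always, and $\Gamma_k\ge h$ if iteration $k$ is successful and $\alpha_{k+1}>\bar\alpha$.
\item[(b)] A true iteration $k<T_\epsilon$ with $\alpha_k\le\bar\alpha$ is successful.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A rejected step has $\Gamma_k=2\epsilon_f+W_k\ge0$. An accepted step has $\Gamma_k\ge f_k-f_k^++2\epsilon_f\ge\eta_1\Delta m_k\ge0$. If also $\|v_k\|\ge\eta_2\alpha_k$ and $\alpha_k>\bar\alpha/\ginc$, then~\eqref{eq:cauchy} gives $\eta_1\Delta m_k\ge h$.

(b) We have $\|v_k-\nabla PR(X_k)\|\le\eta_g\epsilon$, so $\|v_k\|\ge(1-\eta_g)\epsilon\ge\max\{M,\eta_2\}\alpha_k$ by~\eqref{eq:abar}. Hence $\Delta m_k\ge c(1-\eta_g)\epsilon\alpha_k$, and only~\eqref{eq:accept} remains to be checked. Use in turn $W_k\le2\epsilon_f$, the Taylor bounds for $PR$ and $m_k$, and the middle term of~\eqref{eq:abar}:
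\begin{align*}
f_k-f_k^++2\epsilon_f\ge PR(X_k)-PR(X_k^+)
&\ge\Delta m_k-\eta_g\epsilon\alpha_k-\tfrac{L+M}2\alpha_k^2\\
&\ge\Delta m_k-(1-\eta_1)\,c(1-\eta_g)\epsilon\alpha_k\ \ge\ \eta_1\Delta m_k.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Write $\Delta\psi=\psi(J_{k+1})-\psi(J_k)$. The function $\psi$ has slope $-\frac1{u+1}$ to the left of $0$ and slope $\frac u{u+1}$ to the right. With Lemma~\ref{lem:step}(a), this gives:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Iteration $k$ & $\Delta\psi$ & $\frac uh\Gamma_k$ & $\Delta\psi-\frac uh\Gamma_k$\\
\midrule
successful, $J_{k+1}\le0$ & $=-\frac u{u+1}$ & $\ge0$ & $\le\frac1{u+1}-1$\\
successful, $J_{k+1}\ge1$ & $\le\frac{u^2}{u+1}$ & $\ge u$ & $\le\frac1{u+1}-1$\\
unsuccessful, $J_k\ge1$ & $=-\frac u{u+1}$ & $\ge0$ & $\le\frac1{u+1}-1$\\
unsuccessful, $J_k\le0$ & $=\frac1{u+1}$ & $\ge0$ & $\le\frac1{u+1}$\\
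\bottomrule
\end{tabular}
\end{center}
In the last row $I_k=0$, by Lemma~\ref{lem:step}(b). So the last column is always at most $\frac1{u+1}-I_k$. Since $W_k\le2\epsilon_f+Y_k$ by~\eqref{eq:oracle},
\[
\Phi_{k+1}-\Phi_k=\Delta\psi-\frac uh\Gamma_k+\frac uh(2\epsilon_f+W_k)\le p_u-I_k+\frac uhY_k.\qedhere
\]
\end{proof}

\subsection{Accumulated Estimation Error}

\begin{lemma}\label{lem:tail}
Let $q\ge2$ and $V>0$. Let $Y_0,\dots,Y_{t-1}$ be martingale differences with $\E_kY_k^2\le V/t$ and $\E_k|Y_k|^q\le A/t$. Then, for every $x>0$,
\[
\Prob\Bigl(\sum_{k<t}Y_k>x\Bigr)\le\exp\Bigl(-\frac{x^2}{8e^qV}\Bigr)+\frac{4A}{x^q}.
\]
\end{lemma}

\begin{proof}
Put
\[
y=\Bigl(1-\frac1{15q}\Bigr)x,\qquad r=\frac A{y^q},\qquad \theta=\exp\Bigl(-\frac{x^2}{8e^qV}\Bigr)+r .
\]
We show that the probability is at most $\theta+er$. This suffices, because $y^q\ge\frac{14}{15}x^q$ by Bernoulli's inequality and $\frac{15}{14}(1+e)<4$. We may assume $\theta<1$, and define $\lambda>0$ by $e^{-\lambda y}=\theta$.

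For every real $z$,
\[
e^{\lambda z}\,\mathbf 1\{z\le y\}\le1+\lambda z+\frac{e^q}{q^2}(\lambda z)^2+e^{\lambda y}\,\frac{|z|^q}{y^q}.
\]
Indeed, if $\lambda z\le q$, the first three terms suffice, because $(e^a-1-a)/a^2=\int_0^1(1-\tau)e^{\tau a}d\tau$ increases with $a$. If $q<\lambda z\le\lambda y$, the last term suffices, because $e^a/a^q$ increases for $a\ge q$. If $z>y$, the left side is zero.

Substituting $z=Y_k$ gives $\E_k[e^{\lambda Y_k}\mathbf 1\{Y_k\le y\}]\le1+K/t\le e^{K/t}$, where $K=e^q\lambda^2V/q^2+r/\theta$. The definitions of $\lambda$ and $y$ give
\[
e^qV\lambda y\le\frac{x^2}8\le\frac{15q-1}{225}\,x^2=q^2y(x-y),
\]
so $K\le\lambda(x-y)+r/\theta$. Apply the tower property and Markov's inequality to $\prod_{k<t}e^{\lambda Y_k}\mathbf 1\{Y_k\le y\}$:
\[
\Prob\Bigl(\sum_{k<t}Y_k>x,\ \max_{k<t}Y_k\le y\Bigr)\le e^{K-\lambda x}\le\theta e^{r/\theta}\le\theta+(e-1)r .
\]
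The last step uses $e^a\le1+(e-1)a$ on $[0,1]$. Finally, add $\Prob(\max_{k<t}Y_k>y)\le\sum_{k<t}\E|Y_k|^q/y^q\le r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The event in~\eqref{eq:main} is $\{T_\epsilon\ge t\}$. On this event, summing~\eqref{eq:drift} gives
\[
0\le\Phi_t\le\Phi_0+p_ut-\sum_{k<t}I_k+\frac uh\sum_{k<t}Y_k .
\]
Since $\Phi_0<(\hat p-p_u-us/h)t$, we must have $\sum_{k<t}I_k<\hat pt$ or $\sum_{k<t}Y_k>st$.

For the first alternative, Lemma~\ref{lem:true} gives, for $\lambda\ge0$,
\[
\E_ke^{-\lambda I_k}\le1-p+pe^{-\lambda}\le e^{-\lambda p+\lambda^2/8}.
\]
The second inequality holds because $\ln(1-p+pe^{-\lambda})$ has value $0$ and slope $-p$ at $\lambda=0$, and its second derivative has the form $b(1-b)\le\frac14$. With $\lambda=4(p-\hat p)$, the tower property and Markov's inequality yield
\[
\Prob\Bigl(\sum_{k<t}I_k<\hat pt\Bigr)\le e^{(\lambda\hat p-\lambda p+\lambda^2/8)t}=e^{-2(p-\hat p)^2t}.
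\]

For the second alternative, Lemma~\ref{lem:true} and~\eqref{eq:oracle} allow us to apply Lemma~\ref{lem:tail} with $V=4\zeta t$, $A=2^q\zeta_qt$ and $x=st$. This gives the other two terms of~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mean}}

\begin{proof}
Sum~\eqref{eq:drift} over $k<\min\{T_\epsilon,t\}$ and take expectations. Since $\{k<T_\epsilon\}\in\mathcal F_{k-1}$, $\E_kI_k\ge p$ and $\E_kY_k=0$, we get $0\le\Phi_0-(p-p_u)\,\E\min\{T_\epsilon,t\}$. Let $t\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sample}}

\begin{proof}
Take $\epsilon_{g,1}=\epsilon_{g,2}=\eta_g\epsilon/3$, $\epsilon_f=h/(40u)$, $\delta_1=1/30$, $\mzo=\lceil C_0d^2\epsilon^{-4}\rceil$ and $\sigma=\zeta^{1/4}$. Then $p_u\le0.6$, and one iteration uses $(d+2)\mzo=O(d^3\epsilon^{-4})$ samples.

Each coordinate of $g_{2,k}$ has bias at most $L_{22}\sigma/2$ and variance at most $2\zeta/\sigma^2$. The mean squared error of $g_{2,k}$ is therefore at most $d(L_{22}^2/4+2)\sqrt\zeta$. For a large enough constant $C_0$, this is at most $\delta_1\epsilon_{g,2}^2$, and Markov's inequality gives the third condition of~\eqref{eq:oracle}. Since $h=\Theta(\epsilon^2)$, a large $C_0$ also gives $p\ge0.9$ and $\E_kW_k\le2\sqrt\zeta\le2\epsilon_f$.

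By Rosenthal's inequality~\cite{rosenthal}, the average of $n$ independent copies of a centered variable $\xi$ has $q$th absolute moment at most $C_qn^{-q/2}\E|\xi|^q$. So the second condition of~\eqref{eq:oracle} holds with $\zeta_q=O(\zeta^{q/2})$.

Now apply Theorem~\ref{thm:main} with $s=h/(10u)$ and $\hat p=0.8$. Since $s=4\epsilon_f\ge4\sqrt\zeta$, the bound~\eqref{eq:main} is $O(t^{1-q})$ for all $t>10\Phi_0$, and $\Phi_0=O(\epsilon^{-2})$.
\end{proof}

\end{document}
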